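# Gaussian Q Functions: Dimension and Diversity in Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor Uncertainties and related algorithms explore by acting greedily on a Gaussian sample of the Q function. Such models are known to fail when their coordinates are independent. We ask what they can achieve when the mean and covariance are chosen freely. An ensemble can play each of $k$ competing policies with probability $1/k$. We show that, for the hardest sets of $k$ policies, the best probability a Gaussian model can give to each is $k^{-(1/2+o(1))k}$, whatever its dimension. For log-concave models it is $e^{-\Theta(k)}$. Hence no such model can in general match the posterior sampling policy, even approximately. On a binary tree of size $L$ with $L$ candidate action mappings, posterior sampling finds the reward in $L$ expected episodes without updating its belief. Every fixed Gaussian model needs $e^{\Omega(L)}$ episodes for most of the mappings. In contrast, when transitions are known, a single Gaussian variable reproduces the state-action occupancy of posterior sampling exactly.

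## 1 Introduction

An exploring agent must keep several explanations of its environment in play, and act on each for long enough to test it. Posterior Sampling for Reinforcement Learning (PSRL; Strens, 2000; Osband et al., 2013) does so by drawing a Markov decision process (MDP) from its belief and following the optimal policy for an episode. Many scalable alternatives draw a Q function from a Gaussian distribution instead.

Janz et al. (2019) proved that a factorised symmetric Q function model cannot beat uniform exploration on a binary tree. They proposed that a model should match the distribution over policies induced by the belief, and built Successor Uncertainties (SU), a Gaussian model with non-diagonal covariance. They also observed that one neuron solves the tree if the same action moves up in every state.

These observations concern two extremes. With tied actions there are two possible mappings from actions to movements, and a Gaussian model covers both. With fully randomised actions there are $2^L$ mappings, and no distribution over policies covers them all. We ask what happens in between: *how many policies can a Gaussian Q function model keep in play?* In this work, we:

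1. Determine the best probability that Gaussian and log-concave models can give to each of $k$ policies, and deduce that policy matching is in general impossible for both classes.
2. Prove that policies played with probability $p$ by a Gaussian model are all representable in dimension $O(\log(1/p))$, however large the original model.
3. Show that rank one suffices to match occupancies when transitions are known.
4. Separate all Gaussian models from PSRL on the binary tree, both for a fixed model and for agents that refit their model between batches.

## 2 Background

We consider finite MDPs with discount factor $\gamma\in(0,1)$. A *Q function model* is a distribution over $\hat Q\in\mathbb R^{\mathcal S\times\mathcal A}$. At the start of an episode the agent draws $\hat Q$, and then follows the greedy policy $G(\hat Q)$. The *rank* of a model is the dimension of the affine hull of its support.

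We allow Gaussian models to have any mean and any covariance, including a singular one. Given the data, SU, the Uncertainty Bellman Equation (O'Donoghue et al., 2018) and Bayesian Deep Q Networks (Azizzadenesheli et al., 2018) all sample from such a model. A model is *log-concave* if it has a log-concave density on the affine hull of its support. This larger class contains every Bayesian linear Q function model with a log-concave prior and likelihood. Ensembles such as Bootstrapped DQN (Osband et al., 2016) lie outside it.

Our lower bounds involve $L$ states with two actions each. We write policies as vectors $c\in\{\pm1\}^L$, set $\Delta(s)=\hat Q(s,+1)-\hat Q(s,-1)$, and define
$$
P(c)=\mathbb P\big[c(s)\Delta(s)>0\text{ for all }s\big].
$$
Ties may be broken by a fixed rule or by independent coins. Under a log-concave model, $\Delta(s)$ has an atom at zero only if it is identically zero. We can then replace it by a constant or by an independent Gaussian, which preserves the class of the model. Thus $P(c)$ is the probability of playing $c$.

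The *binary tree MDP* of size $L$ (Janz et al., 2019) has decision states $1,\dots,L$ and an *action mapping* $c\in\{\pm1\}^L$. In state $s$, action $c(s)$ moves up and the other action ends the episode. The only reward is a one, received after $L$ upward moves. An episode therefore succeeds with probability $P(c)$.

Given a belief over MDPs and a reference policy $\pi$, a model *matches the posterior sampling policy* if $G(\hat Q)$ has the law of $G(Q^\pi)$ under the belief (Janz et al., 2019, definition 2). Suppose the belief is uniform over trees with mappings $c_1,\dots,c_k$, and $\pi$ is the uniform policy. In each tree, moving up has positive value and moving down has value zero. The law to be matched is then uniform on $c_1,\dots,c_k$, which is also the law of the PSRL policy.

Throughout, $\kappa$ and $C$ denote positive universal constants.

## 3 Policy matching under Gaussian models

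The difficulty of playing several policies depends on how they disagree. We begin with the case in which every possible disagreement occurs.

**Definition 1 (Shattered policies).** Policies $c_1,\dots,c_k$ are *shattered* if, for every split of them into two non-empty groups, there is a state at which one group takes one action and the other group takes the other.

Shattered sets exist once $L\ge 2^{k-1}-1$, and their subsets are shattered. Random policies are shattered with high probability when $k\le\frac12\log_2L$. Section 5 treats much larger $k$.

**Proposition 1.** *Let $c_1,\dots,c_k$ be shattered, with $k\ge2$.*

*(i) Every Gaussian model has $\min_iP(c_i)\le(C\log k/k)^{(k-1)/2}$.*

*(ii) Every log-concave model has $\min_iP(c_i)\le e^{-\kappa(k-1)}$.*

*Conversely, for any $k$ policies there is a Gaussian model with $\min_iP(c_i)\ge(\kappa/k)^{(k-1)/2}$, and a log-concave model with $\min_iP(c_i)\ge2^{-(k-1)}$.*

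The optimal Gaussian probability is thus $k^{-(1/2+o(1))k}$. The obstacle is not a shortage of parameters. A linear model with $k$ weights can store all $k$ policies, and plays each with probability $1/k$ if its weight vector is a random basis vector.

The proof rests on two lemmas. The first shows that additional dimensions never help.

**Lemma 2 (Rank reduction).** *Let $c_1,\dots,c_k$ be any policies.*

*(i) For every Gaussian model, there is a Gaussian model of rank at most $k-1$ that gives each $c_i$ at least the same probability.*

*(ii) If a log-concave model gives each $c_i$ probability greater than $p>0$, then some log-concave model of rank at most $k-1$ gives each probability at least $p$.*

The second shows that convex sets which no hyperplane can meet simultaneously cannot all be large.

**Lemma 3.** *Let $K_1,\dots,K_{n+1}\subset\mathbb R^n$ be convex sets of positive volume, contained in a ball of radius $R$. If no hyperplane meets all of them, then*
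$$
\min_i\operatorname{vol}(K_i)\le 2n\,(2\pi eR/n)^n .
$$

*Sketch proof of proposition 1.* The samples that produce a given policy form a convex set. By lemma 2, we may assume that these $k$ sets lie in dimension $n=k-1$. Since the policies are shattered, no hyperplane meets all the sets. A Gaussian has negligible mass beyond radius $R\approx\sqrt{n\log n}$, and lemma 3 gives (i). For (ii) we use the corresponding tail and density bounds for log-concave measures. Appendix A contains the full proof. ∎

Proposition 1 rules out even approximate policy matching. The next result shows that this failure also occurs for the kind of belief used by SU, provided the target is the policy that PSRL itself would play.

**Proposition 4.** *For each $k\ge2$, the greedy policy of every log-concave model is at total variation distance at least $1-C\log k/k$ from:*

*(i) the posterior sampling policy of the uniform belief over $k$ binary trees with shattered mappings;*

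*(ii) the PSRL policy for a certain MDP with known deterministic transitions and independent Gaussian beliefs about its unknown rewards.*

*Proof.* Order $k$ shattered policies so that $P(c_1)\ge\dots\ge P(c_k)$. Applying proposition 1(ii) to the first $j$ of them gives $P(c_j)\le e^{-\kappa(j-1)}$. The overlap of the model with the uniform law on these policies is therefore
$$
\sum_{j=1}^k\min\{1/k,P(c_j)\}\le C\log k/k .
$$
This proves (i).

For (ii), take one state for each split in definition 1. Add $k$ terminal arms whose rewards are independent standard Gaussians under the belief, and let all other rewards be zero. Action $a$ in state $s$ leads to a state from which the agent may select any arm $i$ with $c_i(s)=a$. If $i^\star$ is the best arm, the optimal action in every state $s$ is $c_{i^\star}(s)$. On these states the PSRL policy is uniform over $c_1,\dots,c_k$, and the same bound applies. ∎

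In (ii), the rewards are Gaussian, and so is $Q^\pi$ for each fixed $\pi$. The diversity of PSRL comes from the maximum in the Bellman optimality equation. Evaluating a single reference policy cannot reproduce it.

## 4 Dimension of Q function models

### 4.1 Likely policies have logarithmic dimension

Lemma 2 bounds the useful dimension by the number of policies. A different argument bounds it in terms of their probability.

**Definition 2 (Sign-rank).** The *sign-rank* of $c_1,\dots,c_k$ is the least $d$ for which there are features $\psi(s)\in\mathbb R^d$ and weights $w_i\in\mathbb R^d$ with $c_i(s)\langle\psi(s),w_i\rangle>0$ for all $i$ and $s$.

In words, it is the smallest dimension of a linear Q function model in which all $k$ policies are greedy for some weight vector.

**Proposition 5.** *If a Gaussian model has $P(c_i)\ge p>0$ for $i=1,\dots,k$, then the sign-rank of $c_1,\dots,c_k$ is at most $8+6\log(k/p)$.*

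Distinct policies satisfy $k\le1/p$, so the bound is $O(\log(1/p))$. All the policies that a Gaussian model plays with inverse polynomial probability thus fit into a single linear model of logarithmic dimension. The proof is in appendix B.

### 4.2 Known transitions

When transitions are known, much less than policy matching is needed. Fix an initial distribution, and let
$$
d^\pi(s,a)=\sum_{t\ge0}\gamma^t\,\mathbb P^\pi[S_t=s,A_t=a]
$$
be the occupancy of $\pi$. The following is a version, for Q function models, of the policy splitting theorem of Feinberg and Rothblum (2012). Appendix B gives a short direct proof.

**Proposition 6.** *Fix a finite transition kernel with any number of actions, and let $\bar d$ be the mean occupancy of any distribution over deterministic policies. Some Gaussian model of rank at most one satisfies $\mathbb E\,d^{G(\hat Q)}=\bar d$. Some zero-mean Gaussian model of rank at most two satisfies $\mathbb E\,d^{G(\hat Q)}\ge\bar d/2$ elementwise.*

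In the MDP of proposition 4(ii), one Gaussian variable therefore reproduces the expected visits of PSRL, although no Gaussian model approximates its policy. This remedy needs a single transition kernel. It is unavailable on the binary tree with an unknown mapping, where the occupancy of the final state in each candidate tree is $P(c_i)$ itself.

### 4.3 Comparison to existing results

The closest earlier result is proposition 1 of Janz et al. (2019), which requires independent, symmetric marginals. Osband et al. (2018) exhibit failures of several particular posterior approximations. Flennerhag et al. (2020) show that factorised parameter distributions bias the moments of the Q function. Phan et al. (2019) show that small inference errors can cause linear regret in bandits. Our bounds hold for every mean, covariance and feature map, including those designed with full knowledge of the belief. We know of no earlier bound of this generality.

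On the positive side, Tarbouriech et al. (2023) prove that matching the occupancy of PSRL suffices for a Bayesian regret guarantee. Xiong et al. (2022) obtain near-optimal tabular regret with one Gaussian seed per episode. Both are consistent with section 4.2.

The proofs borrow from convex geometry and communication complexity. Lemma 2(i) adapts the section argument of Spingarn (1993) and Milman and Pajor (2000). Lemma 2(ii) is the localisation method of Lovász and Simonovits (1993) and Fradelizi and Guédon (2006). Proposition 5 uses Gordon's (1988) theorem, which Larsen et al. (2022) applied similarly to training in random subspaces. It parallels the reduction from margin to dimension of Arriaga and Vempala (2006), with probability in place of margin. The counting argument in appendix C is due to Alon et al. (1985).

## 5 Binary tree MDP

We now interpolate between tied and randomised actions by letting the true mapping be one of $m$ known candidates. Under the uniform belief, PSRL succeeds with probability at least $1/m$ per episode on every candidate.

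### 5.1 Between tied and randomised actions

For a given model, let $p_1\ge\dots\ge p_m$ be its success probabilities on the $m$ trees.

**Proposition 7.** *Draw $m\le L$ mappings independently and uniformly from $\{\pm1\}^L$.*

*(i) With probability at least $1-2^{-L}$, every Gaussian model satisfies $p_k\le4k\,e^{-k/300}$ for all $k\le m$.*

*(ii) Fix $b>0$, set $T=L^b$, and suppose $m\ge\log L$. With probability tending to one as $L\to\infty$, the maximum over Gaussian models of the number of trees solved with probability at least $1/T$ is*
$$
(2+o(1))\,\frac{\log T}{\log\log T}.
$$

Both statements allow the model to be chosen after the candidates are drawn. With $m=L$, part (i) shows that every Gaussian model needs $e^{\Omega(L)}$ expected episodes on nine tenths of the trees, while PSRL needs at most $L$. Uniform exploration needs $2^L$, so the order of the exponent is optimal.

There is also an explicit example. Any $k$ rows of an $L\times L$ Hadamard matrix have sign-rank at least $\sqrt k$ (Forster, 2002). If the mappings are the rows of this matrix, proposition 5 gives $p_k\le4k\,e^{-\sqrt k/6}$.

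### 5.2 On refitting the model

A point mass is Gaussian, so an agent that refits its model after every episode can imitate PSRL. Refitting is limited when many episodes run concurrently (Dimakopoulou and Van Roy, 2018), and there the separation persists.

A *batched Gaussian agent* selects a Gaussian model as an arbitrary function of its history. It then runs a batch of episodes using independent samples from that model, and repeats.

**Proposition 8.** *There is a sequence of beliefs over binary trees of size $L\to\infty$, and integers $B=(1+o(1))\log L/\log\log L$, such that:*

*(i) PSRL finds the reward within $L^{3+o(1)}$ expected episodes without updating its belief;*

*(ii) for every fixed $b$, any batched Gaussian agent using at most $B$ batches of at most $L^b$ episodes finds the reward with probability $o(1)$.*

The construction joins $B$ trees end to end, and a Gaussian agent can uncover only one of them per batch. The proof is in appendix C.

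## 6 Conclusion

We determined how much probability a Gaussian Q function model can spread over competing policies. Correlations between states remove the failure of factorised models when the transitions are known, and one shared variable is then enough. When several transition models disagree in general position, no covariance is adequate. Within $T$ episodes, a Gaussian model can then test only logarithmically many of them, whereas an ensemble can test a number proportional to $T$.

Our lower bounds concern fixed or infrequently refitted models. They are not regret bounds for SU with updates at every step. We have also not determined the exact exponent for $k$ random policies when $\log L\ll k\ll L$, where our results place the optimal Gaussian probability between $k^{-O(k)}$ and $e^{-\Omega(k)}$.

## A Appendix to section 3: proofs of lemmas 2 and 3 and proposition 1

We use the following results; see Brazitikos et al. (2014) for background.

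- **Log-concavity.** Marginals of log-concave functions are log-concave. Log-concave probability measures are closed under affine maps, weak limits, and conditioning on convex sets of positive measure.
- **Blaschke–Santaló inequality.** Let $K\subset\mathbb R^n$ be a convex body with centroid zero, and let $K^\circ=\{u:\langle u,x\rangle\le1\ \forall x\in K\}$. Then $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le\omega_n^2$, where $\omega_n\le(2\pi e/n)^{n/2}$ is the volume of the unit ball.
- **Isotropic measures.** There is a universal $C_0$ with the following properties for every log-concave $X\in\mathbb R^n$ with mean zero and identity covariance. Its density is at most $C_0^n$ (Klartag and Lehec, 2025). For $t\ge\sqrt n$, we have $\mathbb P[\|X\|>C_0t]\le e^{-t}$ (Paouris, 2006).

*Proof of lemma 2(i).* Write $\hat Q$ as an affine function of $x\sim\mathcal N(0,I_D)$. Let $O_i$ be the open convex set of $x$ on which $c_i(s)\Delta(s)>0$ for all $s$, and put $q_i=P(c_i)$. We may discard the policies with $q_i=0$.

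Set $b_i=\mathbb E[x\mid x\in O_i]$. Write the affine hull of the $b_i$ as $y_0+E$, where $E$ is a linear subspace with $\dim E\le k-1$ and $y_0\in E^\perp$. Let $\mathcal N_E$ denote the standard Gaussian measure on $E$. For $y\in E^\perp$, define
$$
g_i(y)=\mathcal N_E\{z\in E:y+z\in O_i\}.
$$
This function is log-concave, being a marginal of a log-concave function.

The probability measure $\nu_i=q_i^{-1}g_i\,\mathcal N_{E^\perp}$ is the law of the projection of $x$ onto $E^\perp$, given $x\in O_i$. Its mean is the projection of $b_i$, which is $y_0$. By Jensen's inequality,
$$
\log g_i(y_0)\ \ge\ \int\log g_i\,d\nu_i\ =\ \log q_i+\mathrm{KL}(\nu_i\,\|\,\mathcal N_{E^\perp})\ \ge\ \log q_i .
$$
Replacing $x$ by $y_0+z$, with $z\sim\mathcal N_E$, gives the required model. ∎

*Proof of lemma 2(ii).* Let $O_i$ now be the open convex set of Q functions whose strictly greedy policy is $c_i$. Choose compact convex sets $K_i\subset O_i$ of probability at least $p$, and a closed ball containing them all.

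Let $\mathcal M$ be the set of log-concave probability measures $\nu$ on this ball with $\nu(K_i)\ge p$ for all $i<k$. It contains the original model conditioned on the ball. Since each $K_i$ is closed, the map $\nu\mapsto\nu(K_i)$ is weakly upper semicontinuous. Hence $\mathcal M$ is weakly compact, and the maximisers of $\nu(K_k)$ in $\mathcal M$ form a non-empty compact set. The maximum is at least $p$. Among the maximisers, choose $\nu$ to minimise the trace of the covariance.

Suppose that $\nu$ has rank at least $k$. It has a density on the affine hull of its support. By the ham sandwich theorem, some hyperplane in this hull bisects the $k$ measures $\nu,\nu|_{K_1},\dots,\nu|_{K_{k-1}}$. Let $\nu_+$ and $\nu_-$ be $\nu$ conditioned on the two sides.

Both measures belong to $\mathcal M$. Their average is $\nu$, so both maximise the mass of $K_k$. Their means lie on opposite sides of the hyperplane, so by the law of total variance one of them has a covariance of strictly smaller trace than $\nu$. This is a contradiction, and $\nu$ has rank at most $k-1$. ∎

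*Proof of lemma 3.* Let $b_i\in K_i$ be the centroid of $K_i$. No hyperplane contains all the centroids, so they are affinely independent. Consider the parallelepiped
$$
U=\{u\in\mathbb R^n:|\langle u,b_i-b_{n+1}\rangle|\le1\text{ for }i=1,\dots,n\}.
$$
Since $\|b_i-b_{n+1}\|\le2R$, Hadamard's inequality gives
$$
\operatorname{vol}(U)=\frac{2^n}{|\det(b_1-b_{n+1},\dots,b_n-b_{n+1})|}\ge R^{-n}.
$$

Take a non-zero $u\in U$. The hyperplane $\{x:\langle u,x-b_{n+1}\rangle=0\}$ meets $K_{n+1}$, so it misses some $K_i$ with $i\le n$. Replacing $u$ by $-u$ if necessary, we have $\langle u,x-b_{n+1}\rangle<0$ on $K_i$. Then
$$
\langle u,x-b_i\rangle<\langle u,b_{n+1}-b_i\rangle\le1\qquad\text{for all }x\in K_i,
$$
that is, $u\in(K_i-b_i)^\circ$.

The $2n$ sets $\pm(K_i-b_i)^\circ$ therefore cover $U$. By the Blaschke–Santaló inequality,
$$
R^{-n}\le\frac{2n\,\omega_n^2}{\min_i\operatorname{vol}(K_i)},
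$$
and the bound on $\omega_n$ completes the proof. ∎

*Proof of proposition 1.* Put $n=k-1$, and suppose that all $k$ probabilities are at least $p>0$. By lemma 2, we may assume that $\hat Q$ is an affine function of a random vector $x\in\mathbb R^r$, where $r\le n$. In case (i), $x$ is standard Gaussian. In case (ii), it is log-concave with mean zero and identity covariance; here we take $p$ strictly below the original minimum and pass to the limit at the end. Let $O_i\subset\mathbb R^r$ be the open convex set on which $c_i$ is strictly greedy.

We claim that any points $x_i\in O_i$ are affinely independent. Otherwise, Radon's theorem splits them into two non-empty groups whose convex hulls intersect. By definition 1, some affine function $\Delta(s)$ is positive on one group and negative on the other, which is impossible. It follows that $r=n$ and that no hyperplane meets all the $O_i$.

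Suppose the density of $x$ is at most $M^n$, and choose $R$ with $\mathbb P[\|x\|>R]\le p/2$. The intersection of each $O_i$ with the ball of radius $R$ has volume at least $pM^{-n}/2$. Lemma 3, together with $4n\le4^n$, yields
$$
p^{1/n}\le 8\pi e\,MR/n. \tag{1}
$$

**(I) Gaussian models.** We may assume $p>k^{-k}$, as otherwise there is nothing to prove. Take $M=(2\pi)^{-1/2}$ and $R^2=8k\log k$. Since $\mathbb Ee^{\|x\|^2/4}=2^{n/2}$,
$$
\mathbb P[\|x\|>R]\le2^{n/2}k^{-2k}\le k^{-k}/2\le p/2 .
$$
As $n\ge k/2$, equation (1) gives $p^{2/n}\le C\log k/k$.

**(II) Log-concave models.** Let $\alpha\in(0,1)$, and suppose that $n\ge\alpha^{-2}$ and $p\ge e^{-\alpha n}$. Then $t=2\alpha n$ is at least both $\sqrt n$ and $\log(2/p)$. We may therefore take $M=C_0$ and $R=2C_0\alpha n$. Equation (1) becomes
$$
e^{-\alpha}\le16\pi e\,C_0^2\,\alpha,
$$
which is false for a sufficiently small universal $\alpha$. With this $\alpha$, we have $p<e^{-\alpha n}$ whenever $n\ge\alpha^{-2}$. For smaller $n$ we use $p\le1/2$. Both cases give $p\le e^{-\kappa n}$ with $\kappa=\alpha^2\log2$.

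**(III) Converse.** Set $\Delta(s)=\sum_jw_jc_j(s)$. The greedy policy is $c_i$ whenever $w_i>\sum_{j\ne i}|w_j|$.

For independent standard Gaussian weights, it suffices that $w_i>\sqrt k$ and that $|w_j|\le k^{-1/2}$ for all $j\ne i$. This event has probability at least $e^{-Ck}k^{-(k-1)/2}$, which is at least $(\kappa/k)^{(k-1)/2}$ for a suitable $\kappa$.

For weights uniform on the probability simplex, it suffices that $w_i>1/2$. This event has probability $2^{-(k-1)}$. ∎

## B Appendix to section 4: proofs of propositions 5 and 6

We need two facts about standard Gaussian vectors.

- **Concentration.** If $f$ is 1-Lipschitz and $t\ge0$, then $\mathbb P[f(g)\le\mathbb Ef(g)-t]\le e^{-t^2/2}$.
- **Gordon's (1988) inequality.** Let $S$ be a compact set of unit vectors, and let $\Gamma$ be a matrix with $d$ rows and independent standard Gaussian entries. Then
$$
\mathbb E\min_{v\in S}\|\Gamma v\|\ge\sqrt{d-1}-\mathbb E\max_{v\in S}\langle g,v\rangle .
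$$

*Proof of proposition 5.* Write $\Delta(s)=\langle\psi_s,(1,x)\rangle$, with $x\sim\mathcal N(0,I_D)$ and $\psi_s\in\mathbb R^{1+D}$. Fix one of the policies, $c$, and let $S$ be the set of unit vectors in the closed convex cone generated by the vectors $c(s)\psi_s$.

The function $h(u)=\max_{v\in S}\langle-u,v\rangle$ is 1-Lipschitz. Whenever the model plays $c$, we have $h(1,x)<0$. This happens with probability at least $p$, so concentration gives $\mathbb Eh(1,x)\le\sqrt{2\log(1/p)}$. With $g_0$ an independent standard Gaussian,
$$
\mathbb E\max_{v\in S}\langle g,v\rangle=\mathbb Eh(g_0,x)\le\mathbb Eh(1,x)+\mathbb E|g_0-1|\le\sqrt{2\log(1/p)}+\sqrt2 .
$$

Let $\tau=\sqrt2+\sqrt{2\log(1/p)}+\sqrt{2\log k}$ and $d=\lfloor\tau^2\rfloor+2$. By Cauchy–Schwarz, $d\le8+6\log(k/p)$. Gordon's inequality gives $\mathbb E\min_{v\in S}\|\Gamma v\|>\sqrt{2\log k}$. This minimum is a 1-Lipschitz function of $\Gamma$, so it vanishes with probability less than $1/k$. By a union bound, there is a single matrix $\Gamma$ for which it is positive for all $k$ policies.

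For each policy $c$, no convex combination of the vectors $c(s)\psi_s$ is zero, since all of them have positive inner product with $(1,x)$ when $c$ is played. By the choice of $\Gamma$, no convex combination of the vectors $c(s)\Gamma\psi_s$ is zero either. The separating hyperplane theorem then provides $w\in\mathbb R^d$ with $c(s)\langle\Gamma\psi_s,w\rangle>0$ for all $s$. The features $\Gamma\psi_s$ witness the bound. ∎

*Proof of proposition 6.* For an occupancy $d$, write $d(s)=\sum_ad(s,a)$. Choose a policy $\bar\pi$ with $\bar d(s,a)=\bar\pi(a\mid s)\bar d(s)$. With initial distribution $\rho$ and transition kernel $\mathcal T$, every mixture of occupancies satisfies
$$
d(s)=\rho(s)+\gamma\sum_{s',a'}d(s',a')\,\mathcal T(s\mid s',a').
$$
Since $\gamma<1$, the only solution that also satisfies $d(s,a)=\bar\pi(a\mid s)d(s)$ is $\bar d$.

Let $\ell(s,\cdot)$ be a probability vector for each state. At state $s$, divide $[0,1]$ into consecutive intervals of lengths $\ell(s,a)$, taking the actions in a fixed order. For $z\in[0,1]$, let $\pi_z$ select in each state the action whose interval contains $z$. The mixture $d_\ell=\int_0^1d^{\pi_z}dz$ is continuous in $\ell$. Define
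$$
e(s,a)=\bar\pi(a\mid s)d_\ell(s)-d_\ell(s,a),\qquad
\ell'(s,a)=\frac{\ell(s,a)+e(s,a)_+}{1+\sum_be(s,b)_+}.
$$
By Brouwer's theorem, the map $\ell\mapsto\ell'$ has a fixed point. There, $e(s,a)_+=\ell(s,a)\sum_be(s,b)_+$.

Suppose this sum is positive at some state $s$. Actions with $\ell(s,a)>0$ then have $e(s,a)>0$. Actions with $\ell(s,a)=0$ have $d_\ell(s,a)=0$, and so $e(s,a)\ge0$. This contradicts $\sum_ae(s,a)=0$. Hence $e=0$, and $d_\ell=\bar d$.

It remains to realise $\pi_z$ as a greedy policy. Let $Z$ have a continuous, strictly increasing distribution function $H$. At state $s$, list the actions with intervals of positive length as $a_1,\dots,a_j$. Let $t_1<\dots<t_{j-1}$ be the images under $H^{-1}$ of the boundaries between these intervals. Set
$$
\hat Q(s,a_i)=\sum_{u<i}(Z-t_u),
$$
and give every remaining action the value $-1$. Almost surely, the greedy policy is $\pi_{H(Z)}$. Taking $Z$ to be standard Gaussian proves the first claim.

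For the second claim, let $w_0$ and $w_1$ be independent standard Gaussians. Take $Z=w_1/w_0$, which is Cauchy, and use the model $w_0\hat Q$. This model is linear in $(w_0,w_1)$. Conditional on $w_0>0$, an event of probability $1/2$, the variable $Z$ is still Cauchy and the mean occupancy is $\bar d$. ∎

## C Appendix to section 5: proofs of propositions 7 and 8

*Proof of proposition 7(i).* Warren's (1968) theorem states that $N$ polynomials of degree at most two in $r\le N$ real variables attain at most $(8eN/r)^r$ sign patterns without zeros. This bound increases with $r$.

Let $50\le k\le m$ and $d=\lfloor k/50\rfloor$. A $k\times L$ sign matrix of sign-rank at most $d$ is a sign pattern of $N=kL$ quadratics in $r=(k+L)d\le N/25$ variables. There are therefore at most $(200e)^{N/25}\le2^{0.4kL}$ such matrices.

A given set of $k$ random mappings thus has sign-rank at most $k/50$ with probability at most $2^{-0.6kL}$. Since $L\ge50$, the number of such sets is at most $L^k\le2^{0.12kL}$. Summing over $k\ge50$, we find that with probability at least $1-2^{-L}$, every set of $k$ mappings has sign-rank greater than $k/50$. For $k<50$ this holds trivially.

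On this event, take any Gaussian model with $p_k>0$ and apply proposition 5 to its $k$ likeliest mappings. We obtain $k/50<8+6\log(k/p_k)$, and hence $p_k\le4ke^{-k/300}$. ∎

*Proof of proposition 7(ii).* Fix $\epsilon\in(0,1)$, and let
$$
k_\pm=\big\lceil(2\pm\epsilon)\log T/\log\log T\big\rceil .
$$
For large $L$, both numbers are at most $\min\{m,\frac12\log_2L\}$.

A given split of $k_+$ random mappings occurs at each state independently with probability $2^{1-k_+}\ge L^{-1/2}$. The probability that some set of $k_+$ mappings is not shattered is therefore at most $(2L)^{k_+}e^{-\sqrt L}$, which tends to zero.

Outside this event, proposition 1(i) gives $p_{k_+}\le T^{-1-\epsilon/2+o(1)}<1/T$ for every Gaussian model. The converse part of proposition 1 provides a model with $p_{k_-}\ge T^{-1+\epsilon/2-o(1)}>1/T$. Since $\epsilon$ was arbitrary, the claim follows. ∎

*Proof of proposition 8.* For large $\ell$, set
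$$
m=\lceil\log^3\ell\rceil,\qquad B=\lfloor\log\ell/\log\log\ell\rfloor,\qquad L=B\ell .
$$
Fix $m$ mappings of length $\ell$ satisfying the conclusion of proposition 7(i). Divide the tree into $B$ consecutive blocks of length $\ell$. Under the belief, each block receives one of these mappings, independently and uniformly.

A draw from the belief agrees with the true tree with probability at least $m^{-B}=L^{-3-o(1)}$. This proves (i).

For (ii), let $F_t$ be the event that some policy sampled in batch $t$ agrees with the true mapping throughout block $t$. Finding the reward in batch $t\le B$ requires $F_t$.

If none of $F_1,\dots,F_{t-1}$ occurs, then no earlier episode has reached block $t$. Conditional on this event and on the history, the mapping of block $t$ is still uniform over the $m$ candidates. The model chosen for batch $t$ restricts to a Gaussian model on that block.

Fix $k\le m$. The true mapping is among the $k-1$ likeliest candidates with probability less than $k/m$. Otherwise, each episode of the batch matches it with probability at most $4ke^{-k/300}$. Summing over episodes and batches, the probability of finding the reward is at most
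$$
B\left(\frac km+4kL^be^{-k/300}\right).
$$
Take $k=\lceil300(b+1)\log L\rceil$, which is at most $m$ for large $\ell$. The first term is $O(1/\log L)$ and the second is $O(\log^2L/L)$. Both tend to zero. ∎
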